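# Elementary proofs of convergence rates for tensor factorization with dependency

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Yuan and Qu obtained an exponential error bound with rate $|\Omega|^{-1/2}$ for a penalized tensor factorization of binary ratings, where $\Omega$ is the sample. We prove this theorem without chaining, peeling or Sobolev spaces, for a correctly specified model with bounded factors and uniformly sampled entries. If the constants may depend on the tensor size, one union bound suffices, and it also covers their general loss functions. A random rounding argument gives an absolute constant in the exponent and, for fixed rank and factor bound, the rate $(\gamma/|\Omega|)^{1/2}$, where $\gamma$ is the number of parameters. The same argument yields their ordinal rate when the cutoffs are bounded and the logarithm in that rate is at least one.

**MSC2020 subject classifications:** Primary 62H25; secondary 62G05.

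**Keywords and phrases:** Context-aware recommender system, exponential inequality, random rounding, shared latent factor.

## 1. Introduction

A context-aware recommender system predicts a user–item–context tensor from a small fraction of its entries. Zhang, Yuan and Qu [16] model this tensor by user–item and item–context interactions that share the item factors. Their main result, Theorem 1 of [16], bounds the error of penalized least squares for binary ratings. Their Theorems 2 and 3 treat general losses and ordinal ratings. Related theory for multilayer factorization appears in [3].

The proof in [16] verifies the conditions of Shen's empirical process theorem [13], using an interpolation inequality and the Birman–Solomyak entropy bound [4]. Spectral methods offer another route for matrices. For example, the bounds for binary data in [10] are optimal up to a logarithm. For nuclear-norm estimators with additive noise, that logarithm is removed in [11] through sharp matrix concentration inequalities.

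In this paper, we give proofs that need only Markov's inequality, Taylor's formula and two classical scalar inequalities.

First, a binary observation has finitely many possible values. A union bound over sets of these values proves Theorems 1 and 2 of [16] together in a few lines (Appendix A.3). The constants depend on the tensor size, and Remark 1 shows that those of [16] must do so too.

Second, we obtain constants that remain useful when most entries are missing (Appendices A.1 and A.2). We take a union bound over one lattice of factors and reach all other factors by unbiased rounding. This gives Theorem 1 of [16] for every tensor size and sample size, with no logarithmic loss.

Several ingredients are known. The first union bound is the Bretagnolle–Huber–Carol argument; see [14]. Weighted union bounds and their extension to continuous parameters are due to Barron and coauthors [1, 2]. The closest precursors are Chatterjee and Barron [6], who combine unbiased lattice rounding with a second-order expansion, and Brinda and Klusowski [5], who remove logarithms with Gaussian lattice weights. Random rounding also appears in [12], and smoothed empirical marginals in [7]. The ordinal proof uses the familiar upper brackets for likelihood ratios [15]. Our addition is to round a factorization of the *estimation error*, with item factors orthonormal under the smoothed sampling weights. No identifiability or conditioning of the true factors is then needed.

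Section 2 sets out the model, and Section 3 states the rounding lemma. Section 4 gives the theorems, and Section 5 discusses their scope. Proofs are in the Appendix.

## 2. Background and notation

Let $x=(i,j,k)$ range over the $N=n_1n_2n_3$ cells of the tensor. Put $n=n_1+n_2+n_3$, $m=|\Omega|$ and $\gamma=nR$. We write $\overline{\varphi}$ for the average of $\varphi$ over all cells, and $\|\cdot\|$ for the Euclidean norm. The binary model has success probabilities
$$
\Theta(x)=f(M(x)),\qquad M(i,j,k)=\langle a_i+c_k,b_j\rangle,\qquad f(u)=\frac{e^u}{1+e^u},
$$
with $a_i,b_j,c_k\in\mathbb R^R$. The true values are $\Theta_0$ and $M_0$.

**Assumption 1.** *Throughout the parameter space, the coordinates of the factors lie in $[-c_0,c_0]$.*

The observed cells $x_1,\dots,x_m$ are sampled uniformly, with or without replacement. Given the cells, the ratings $y_t\sim\mathrm{Bernoulli}(\Theta_0(x_t))$ are independent. The design is not spelled out in [16], but uniform sampling is implicit in its risk, which weights all cells equally.

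For a loss $l$ and $\lambda\ge0$, the criterion is $\sum_t l(\Theta;x_t,y_t)+\lambda J(\Theta)$, where $J$ is the sum of squares of the factor coordinates. As in (19) of [16], the estimator $\hat\Theta$ comes within $\tau$ of the infimum over a set on which $J\le k_0^2$, and $\tau=\tau_m\to0$. That set is understood to contain the truth. With $l_\Delta(\Theta;\cdot)=l(\Theta;\cdot)-l(\Theta_0;\cdot)$ and $J_0=J(\Theta_0)\le\gamma c_0^2$, it follows that
$$
\sum_{t=1}^m l_\Delta(\hat\Theta;x_t,y_t)\le\lambda J_0+\tau. \tag{1}
$$
The error is measured by
$$
\rho^2(\Theta)=\frac1N\sum_x E\{l_\Delta(\Theta;x,y)\mid x\}.
$$
For the square loss $(y-\Theta(x))^2$, this equals $\overline{(\Theta-\Theta_0)^2}$.

We use two classical inequalities. Hoeffding's lemma [9] says that a centered variable $\xi$ with values in an interval of length one satisfies $Ee^{a\xi}\le e^{a^2/8}$ for all real $a$. Also, for every function $\varphi\ge0$ on the cells,
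$$
E\prod_{t=1}^m\varphi(x_t)\le\overline{\varphi}^{\,m}. \tag{2}
$$
With replacement, (2) is an equality. Without replacement, it is Maclaurin's inequality for elementary symmetric means [8, Theorem 52].

## 3. General methodology

Let $\mathcal D_r$ be the set of tensors $D(i,j,k)=\langle u_i+w_k,v_j\rangle$ with arbitrary $u_i,v_j,w_k\in\mathbb R^r$. Concatenating factors shows that $\hat M-M_0\in\mathcal D_{2R}$. The following lemma passes from a bound for each fixed tensor to a simultaneous bound.

**Lemma 1.** *Let*
$$
G(D)=\sum_{t=1}^m g_t(D(x_t))+\frac mN\sum_x\tilde g_x(D(x)),
$$
*where the possibly random $C^2$ functions $g_t,\tilde g_x:\mathbb R\to\mathbb R$ have second derivatives at least $-1$. Suppose $Ee^{G(D)}\le1$ for each fixed $D\in\mathcal D_r$. Fix $\kappa\in(0,1]$ and $s>0$. With probability at least $1-2e^{-s}$, every $D\in\mathcal D_r$ with $\kappa\|D\|_\infty\le1$ satisfies*
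$$
G(D)\le\frac m{10}\,\overline{(\kappa D)^2}+nr\{7+\log(1/\kappa)\}+2s.
$$

For the square loss, $G$ will be the improvement in fit over the truth plus $m\rho^2/3$. The first term on the right will be at most $m\rho^2/10$, so it can be moved to the left.

## 4. Theory

All results are in the setting of Section 2. We begin with the main theorem.

**Theorem 1.** *Consider the square loss under Assumption 1, and let*
$$
\varepsilon^2=\frac{200\{\gamma(1+Rc_0^2)+\tau\}}{m}.
$$
*For every $\eta\ge\max(\varepsilon,\lambda^{1/2})$,*
$$
P\{\rho(\hat\Theta)\ge\eta\}\le2\exp(-m\eta^2/20).
$$

This is Theorem 1 of [16], with $c_1=1/20$, the prefactor 7 reduced to 2, and an explicit constant in $\varepsilon\sim m^{-1/2}$. The rate $\varepsilon$ is attained whenever $\lambda\le\varepsilon^2$.

**Remark 1.** The exponent constant $c_1>0$ and the constant in $\varepsilon\sim m^{-1/2}$ cannot both be free of the dimensions. Take $b_j=(c_0,0,\dots,0)$, zero context factors, and $a_i=\pm b_1$ with independent fair signs. Then $\Theta_0=1/2\pm d$, where $d=f(c_0^2)-1/2$. If $m=\lfloor n_1/2\rfloor$, at least half the users are unobserved, so any estimator has $E\rho^2\ge d^2/2$. Since $\rho\le1$, some choice of signs has $P(\rho\ge d/2)\ge d^2/4$. With $\lambda=d^2/4$, a dimension-free bound would force this probability to zero as $n_1\to\infty$.

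We next consider a general loss for binary ratings. As in [16], the truth minimizes the risk, so $\rho^2\ge0$.

**Assumption 2.** *There is a finite function $g>0$ with $|l_\Delta(\Theta;x,y)|\le g(x,y)\|\Theta-\Theta_0\|$.*

**Assumption 3.** *There are $\delta,c_3>0$ and $\beta\in[0,1)$ such that $\rho(\Theta)\ge c_3\|\Theta-\Theta_0\|^{1/(1+\beta)}$ whenever $\rho(\Theta)<\delta$.*

**Theorem 2.** *Under Assumptions 1–3, let*
$$
\Gamma=(\max g)\max\Big\{\frac{\delta^\beta}{c_3^{1+\beta}},\frac{\sqrt N}{\delta}\Big\},\qquad
\varepsilon^2=\frac{12\{\Gamma^2(N+J_0)+\tau\}}m.
$$
*For every $\eta\ge\max(\varepsilon,\lambda^{1/2})$,*
$$
P\{\rho(\hat\Theta)\ge\eta\}\le\exp\{-m\eta^2/(8\Gamma^2)\}.
$$
*For the square loss, the conclusion holds with $\Gamma=2\sqrt N$.*

Theorem 2 of [16] also assumes Sobolev smoothness, measured by an index $\omega$. Its rates are $m^{-\omega/(2\omega+1)}$ for $\omega>1/2$ and $m^{-\omega/2}$ otherwise. Both are at least $m^{-1/2}$, so that theorem follows without the smoothness assumption. The square-loss case is the shortest route to Theorem 1 of [16], although its constants are informative only when $m$ exceeds a multiple of $N^2$.

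Finally, suppose that the ratings are ordinal, with
$$
p_x(y)=f(\alpha_y-M(x))-f(\alpha_{y-1}-M(x)),\qquad y=1,\dots,L,
$$
where $\alpha_0=-\infty$, $\alpha_1\le\dots\le\alpha_{L-1}$ and $\alpha_L=\infty$. The loss is $-\log p_x(y)$. For nonnegative vectors, put $H(p,p')=\sum_y(\sqrt{p(y)}-\sqrt{p'(y)})^2$. The Hellinger error $h$ of the fitted $\hat p$ from the true $p^0$ is given by $h^2=m^{-1}\sum_tH(\hat p_{x_t},p^0_{x_t})$.

**Theorem 3.** *Suppose Assumption 1 holds, the finite cutoffs lie in $[-c_0,c_0]$, and $\tau\le1$. Let $\gamma'=\gamma+L$, and suppose $\Lambda=\log(Lm/\sqrt{N\gamma'})\ge1$. There is a constant $C$, depending only on $R$ and $c_0$, such that for $\varepsilon^2=C\gamma'\Lambda/m$ and $\lambda<\varepsilon^2/(2k_0)$,*
$$
P(h\ge\varepsilon)\le2\exp(-m\varepsilon^2/48).
$$

This is the rate in Theorem 3 of [16]. The condition $\Lambda\ge1$ is not stated there. Without a lower bound on $\Lambda$, that rate can vanish or be undefined.

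## 5. Discussion

Unbiased rounding cancels the first-order change in the loss. This is why one lattice is enough and no chaining is needed. The fitted factors enter only through the rank and size of the error tensor, so the proof is unaffected when the true factors are degenerate.

The results concern estimators satisfying (1). They do not show that a particular descent algorithm finds such an estimator, and they do not cover informative missingness.

## Appendix A: Proofs

### A.1. Proof of Lemma 1

Set $\sigma=\kappa/10$ and $\nu=\{n/(m\sigma^2)\}^{1/2}$. For $z=(u,v,w)\in\mathbb R^{nr}$, define $D_z(i,j,k)=\nu\langle u_i+w_k,v_j\rangle$.

*Step 1: a union bound.* We have $\sum_{a\in\sigma\mathbb Z}e^{-a^2}\le1+\sqrt\pi/\sigma\le2/\sigma$. Markov's inequality and a union bound therefore give, with probability at least $1-e^{-s}$,
$$
G(D_z)\le\|z\|^2+nr\log(2/\sigma)+s\qquad\text{for all }z\in(\sigma\mathbb Z)^{nr}. \tag{3}
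$$
In Steps 2 and 3, fix data for which (3) holds.

*Step 2: rounding.* Let $\mu$ be the average of the uniform and empirical distributions of the cells, with marginals $\mu_1,\mu_2,\mu_3$. For any $z\in\mathbb R^{nr}$, put
$$
W=\int\big(\|u_i\|^2+\|v_j\|^2+\|w_k\|^2\big)\,d\mu.
$$
Every marginal weight is at least $1/(2n)$, so $\|z\|^2\le2nW$.

Round the coordinates of $z$ independently to neighboring points of $\sigma\mathbb Z$, preserving their means. Call the result $Z$, and write $E_*$ and $\operatorname{Var}_*$ for moments under this rounding. Each coordinate has variance at most $\sigma^2/4$. Hence $E_*\|Z\|^2\le2nW+nr/2$, and independence gives $E_*D_Z=D_z$.

For independent $X$ and $Y$,
$$
\operatorname{Var}(XY)=(EY)^2\operatorname{Var}X+(EX)^2\operatorname{Var}Y+\operatorname{Var}X\operatorname{Var}Y.
$$
Applying this to the $r$ independent products in $D_Z(i,j,k)$ gives
$$
\begin{aligned}
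\operatorname{Var}_*D_Z(i,j,k)
&\le\nu^2\Big(\frac{\sigma^2}2\|v_j\|^2+\frac{\sigma^2}4\|u_i+w_k\|^2+\frac{r\sigma^4}8\Big)\\
&\le\frac n{2m}\big(\|u_i\|^2+\|v_j\|^2+\|w_k\|^2+r\big).
\end{aligned}
$$
In the Taylor expansion of $G(D_Z)$ at $D_z$, the linear terms have mean zero. The bound on the second derivatives and (3) thus yield
$$
G(D_z)\le E_*G(D_Z)+m\int\operatorname{Var}_*D_Z\,d\mu
\le\frac52nW+nr\{1+\log(2/\sigma)\}+s. \tag{4}
$$

*Step 3: choice of factors.* Given $D\in\mathcal D_r$, apply Gram–Schmidt in $L_2(\mu_2)$ to its $r$ item columns. This writes $D=D_z$ with the nonzero columns of $v$ orthonormal and any unused columns of $u,v,w$ equal to zero. Move a constant vector from $u$ to $w$ so that $\int u_i\,d\mu_1=0$. Then
$$
Q:=\int D^2\,d(\mu_1\otimes\mu_2\otimes\mu_3)
=\nu^2\Big(\int\|u_i\|^2d\mu_1+\int\|w_k\|^2d\mu_3\Big).
$$
Consequently $nW\le nr+m\sigma^2Q$. Since $\log20<3$, (4) becomes
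$$
G(D)\le\frac{m\kappa^2Q}{40}+nr\{6.5+\log(1/\kappa)\}+s. \tag{5}
$$

*Step 4: removing the weights.* For a set $S$ of indices in mode $a$, let $T_S$ count the observations whose $a$-th index lies in $S$. By (2),
$$
Ee^{T_S}\le\{1+(e-1)|S|/n_a\}^m\le e^{2m|S|/n_a}.
$$
There are $\sum_a2^{n_a}\le e^n$ such sets. With probability at least $1-e^{-s}$, all of them satisfy $T_S\le2m|S|/n_a+n+s$, that is,
$$
\mu_a(S)\le\frac32\frac{|S|}{n_a}+\frac{n+s}{2m}.
$$
Integration over level sets extends this inequality from indicators to all $[0,1]$-valued functions of the $a$-th index. Apply it to $(\kappa D)^2$, one mode at a time:
$$
\kappa^2Q\le\frac{27}8\,\overline{(\kappa D)^2}+\Big(1+\frac32+\frac94\Big)\frac{n+s}{2m}
\le4\Big\{\overline{(\kappa D)^2}+\frac{n+s}m\Big\}.
$$
Substitution in (5) proves the lemma. ∎

### A.2. Proof of Theorem 1

For a fixed $D$, let $\Delta=f(M_0+D)-\Theta_0$ and $\xi_t=y_t-\Theta_0(x_t)$. Define
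$$
G(D)=\sum_t\big\{\xi_t^2-(\xi_t-\Delta(x_t))^2\big\}+\frac m3\,\overline{\Delta^2}.
$$
By Hoeffding's lemma, the exponential of the $t$-th summand has conditional mean at most $e^{-\Delta(x_t)^2/2}$. This is at most $1-\Delta(x_t)^2/3$ because $|\Delta|\le1$. Hence (2) gives $Ee^{G(D)}\le1$. Since $|f'|,|f''|\le1/4$, we also have $|\{(f-a)^2\}''|\le1$ for every $a\in[0,1]$. Thus $G$ satisfies the hypotheses of Lemma 1.

Take $r=2R$, $\kappa=e^{-2Rc_0^2}/4$ and $\hat D=\hat M-M_0$. Both $\hat M$ and $M_0$ take values in $[-2Rc_0^2,2Rc_0^2]$, where $f'\ge\kappa$. Therefore $\kappa|\hat D|\le|\hat\Theta-\Theta_0|<1$. Write $\rho=\rho(\hat\Theta)$. By (1) and Lemma 1, with probability at least $1-2e^{-s}$,
$$
\frac{m\rho^2}3-\lambda J_0-\tau\le G(\hat D)\le\frac{m\rho^2}{10}+17\gamma(1+Rc_0^2)+2s.
$$
It follows that
$$
m\rho^2\le85\{\gamma(1+Rc_0^2)+\tau\}+5\lambda J_0+10s. \tag{6}
$$

As $\rho<1$, we may assume $\eta<1$. Then $\varepsilon<1$, so $J_0\le\gamma c_0^2\le m/200$. For $s=m\eta^2/20$, the right side of (6) is at most $(0.425+0.025+0.5)m\eta^2<m\eta^2$. ∎

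### A.3. Proof of Theorem 2

This proof does not use Lemma 1. If $\rho(\Theta)<\delta$, Assumption 3 gives $\|\Theta-\Theta_0\|\le\delta^\beta c_3^{-1-\beta}\rho(\Theta)$. Otherwise $\|\Theta-\Theta_0\|\le\sqrt N\le\sqrt N\rho(\Theta)/\delta$. Assumption 2 then gives
$$
|l_\Delta(\Theta;x,y)|\le\Gamma\rho(\Theta). \tag{7}
$$
For the square loss, $|l_\Delta|\le2\|\Theta-\Theta_0\|$ gives (7) directly with $\Gamma=2\sqrt N$.

Let $\pi$ and $\pi_m$ be the true and empirical laws of $(x,y)$ on its $2N$ possible values, and put
$$
T=\max_S\{\pi_m(S)-\pi(S)\}=\tfrac12\|\pi_m-\pi\|_1.
$$
Condition on the cells, then use (2) and Hoeffding's lemma. For each set $S$, this gives $Ee^{am\{\pi_m(S)-\pi(S)\}}\le e^{ma^2/8}$. Markov's inequality with $a=4u$ and a union bound yield $P(T\ge u)\le4^Ne^{-2mu^2}$ for $u>0$.

By (1) and (7), $\rho=\rho(\hat\Theta)$ satisfies $\rho^2\le2\Gamma\rho T+(\lambda J_0+\tau)/m$. Hence
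$$
\rho^2\le4\Gamma^2T^2+2(\lambda J_0+\tau)/m.
$$
Since (7) implies $\rho\le\Gamma$, we may assume $\eta\le\Gamma$. Then $\lambda\le\Gamma^2$, and the last term is at most $\eta^2/2$. Therefore
$$
P(\rho\ge\eta)\le4^Ne^{-m\eta^2/(4\Gamma^2)}\le e^{-m\eta^2/(8\Gamma^2)},
$$
where the last step uses $m\eta^2\ge12\Gamma^2N$. ∎

### A.4. Proof of Theorem 3

Take $C\ge2$. Since $h^2\le2$, we may assume $\varepsilon^2\le2$, and then $m\ge L$. Below, $C'$ denotes constants depending only on $R$ and $c_0$.

First, subtract $\hat\alpha_1-\alpha_1^0$ from $\hat M$ and from every fitted cutoff. This leaves $\hat p$ unchanged. The first cutoffs now agree, the finite fitted cutoffs lie in $[-c_0,3c_0]$, and $\hat D=\hat M-M_0\in\mathcal D_{2R+1}$. With $\kappa=e^{-c_0-2Rc_0^2}/8$, the mean value theorem gives
$$
\kappa|\hat D(x)|\le\tfrac12|\hat p_x(1)-p_x^0(1)|\le\min\{1,H(\hat p_x,p_x^0)^{1/2}\}. \tag{8}
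$$

Second, fix $D$ and integers $q_1\le\dots\le q_{L-1}$. With $q_0=-\infty$ and $q_L=\infty$, set
$$
\tilde p_x(y)=f\Big(\frac{q_y+1}m-M_0(x)-D(x)\Big)-f\Big(\frac{q_{y-1}}m-M_0(x)-D(x)\Big).
$$
These positive numbers sum to at most $1+L/(4m)\le5/4$, so $H_x:=H(\tilde p_x,p_x^0)\le9/4$. Define
$$
G_q(D)=\sum_t\Big\{\frac12\log\frac{\tilde p_{x_t}(y_t)}{p^0_{x_t}(y_t)}+\frac{H_{x_t}}6-\frac L{8m}\Big\}+\frac m5\overline H.
$$
We have $\sum_y\sqrt{\tilde p_x(y)p_x^0(y)}\le1+L/(8m)-H_x/2$. The exponential of the $t$-th summand thus has conditional mean at most $e^{-H_{x_t}/3}\le1-H_{x_t}/5$. By (2), $Ee^{G_q(D)}\le1$.

The identity $f(a)-f(b)=f(a)f(-b)(1-e^{b-a})$ shows that, as functions of $D(x)$,
$$
|(\log\tilde p)'|\le1,\qquad-\tfrac12\le(\log\tilde p)''\le0.
$$
Thus $\tilde p''\ge-\tilde p/2$ and $(\sqrt{\tilde p})''\le\sqrt{\tilde p}/4$, which give $H_x''\ge-2$. Hence Lemma 1 applies to each $G_q$.

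Third, consider $D=\hat D$ and $q_y=\lfloor m\hat\alpha_y\rfloor$. Then $\tilde p_x\ge\hat p_x$, so $H(\tilde p_x,\hat p_x)\le L/(4m)$ and
$$
H(\hat p_x,p_x^0)\le2H_x+L/(2m). \tag{9}
$$
The $q_y$ are ordered and lie in a fixed set of $K\le4c_0m+2$ integers. The number $V$ of possible vectors $q$ is therefore at most $\binom{K+L}{L}\le\{e(4c_0+3)m/L\}^L$. Since $N\le\gamma'^3$,
$$
L\log(m/L)\le L\Lambda+2L\log(\gamma'/L)\le L\Lambda+\gamma'.
$$
Thus $\log V\le C'\gamma'\Lambda$.

Apply Lemma 1 to all $V$ functions $G_q$, with $s+\log V$ in place of $s$. By (1), (8), (9) and $\tilde p\ge\hat p$, with probability at least $1-2e^{-s}$,
$$
\frac16\sum_tH_{x_t}+\frac m5\overline H-\frac L8-\frac{\lambda J_0+\tau}2
\le G_q(\hat D)\le\frac m5\overline H+C'\gamma'\Lambda+2s.
$$
Here $\tau\le1$ and $\lambda J_0\le J_0/k_0\le\sqrt{J_0}\le c_0\sqrt\gamma$. Using (9) again gives $mh^2\le C'\gamma'\Lambda+24s$. Choosing $s=m\varepsilon^2/48$ and $C>2C'$ yields $h<\varepsilon$. ∎
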